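# ONE ENTROPY INTEGRAL FOR RECALIBRATED ROUTING: A SHORT PROOF OF THE FAST REGRET RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ReCal-Route assigns items to LLM judges under a budget, recalibrates their outputs, and tunes a cutoff for the $F_\beta$ score. Its main guarantee is a regret bound whose sampling term is $n^{-(1+\alpha)/(2+\alpha)}$, where $\alpha$ is a margin exponent. The original proof avoids a logarithmic factor through two nested dyadic decompositions and a local maximal inequality. We prove the same theorem, under the same assumptions, with neither decomposition and no local inequality. After a normalization, the errors of all candidate rules lie in one ellipsoid, and the margin condition makes their entropy integral finite. The resulting lemma controls both the choice of router and the choice of cutoff.

## 1 INTRODUCTION

Routing among LLM judges uses one labeled sample for three purposes: fitting scores, choosing which judges to call, and setting a cutoff. Anonymous (2026) introduce ReCal-Route for this task and show that it retains a fast regret rate despite this reuse of data. That result, their Theorem 2, is their main guarantee: their lower bound shows that it is sharp, and their comparison with raw routing follows from it. Its proof is long for two reasons.

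First, the rate has no logarithm. Standard localization for VC classes under a margin condition leaves one (Massart and Nédélec, 2006). Anonymous (2026) remove it by cutting the sample space into dyadic margin bands, applying the inequality of van der Vaart and Wellner (2011) on each band, and then peeling over dyadic loss levels. The closest work in classification is Hanneke et al. (2026), who remove the logarithm for the 0–1 loss. Their original argument also sums localized bounds over regions with geometrically spaced noise levels. A revision of their paper obtains the rate for empirical risk minimization itself.

Second, $F_\beta$ is a ratio. Linearizing it (Dinkelbach, 1967) introduces a random level whose error, of order $n^{-1/2}$, exceeds the target rate. The original proof absorbs this error with a separate uniform convergence lemma, a disagreement bound, and repeated use of Young's inequality.

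**Contributions.** **(i) Comparison lemma:** We show that empirical and population losses agree up to a factor of two and an additive term of the target order. The proof applies Dudley's bound once. **(ii) Regret bound:** We deduce the full theorem from this lemma, handling the random level by a linear inequality. No result of Anonymous (2026) or Hanneke et al. (2026) is assumed.

## 2 FRAMEWORK

### 2.1 Training data and routers

We work in the setting of Anonymous (2026). An item consists of a label $Y\in\{0,1\}$, a context $Z$, and a prediction $X_a$ and cost $c_a$ for each plan $a$ in a finite set $\mathcal A$. The context space has a fixed partition into $K$ cells. A *router* $\pi$ picks a plan for every cell, so the set $\Pi$ of routers has at most $|\mathcal A|^K$ elements. Router $\pi$ reveals $U_\pi=(Z,X_{\pi(Z)})$.

We write $P$ for expectation over a fresh item, holding fitted functions fixed, and $\mathbb P_n$ for the average over the $n$ training items. The population and sample costs of $\pi$ are $C_\pi=Pc_{\pi(Z)}$ and $\widehat C_\pi=\mathbb P_nc_{\pi(Z)}$.

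Each plan has a fixed feature map $\Phi_a$ of dimension at most $D$. Given a nondecreasing link $\psi:\mathbb R\to[0,1]$ and coefficients $\theta=(\theta_a)_{a\in\mathcal A}$, the *score* of $\pi$ is

$$\psi\{\Phi_{\pi(Z)}(U_\pi)^\top\theta_{\pi(Z)}\}.\tag{1}$$

The model need not contain the true probability $p_\pi=\mathbb P(Y=1\mid U_\pi)$.

### 2.2 Classification metrics

Fix $\beta>0$ and put $w=1+\beta^2$. For a binary rule $d$, let

$$F_\beta(d)=\frac{wP(Yd)}{H(d)},\qquad H(d)=Pd+\beta^2PY.$$

Replacing $P$ by $\mathbb P_n$ defines $\widehat F_\beta$ and $\widehat H$, which make sense for any vector of $n$ binary decisions. Let $V_\pi^\star$ be the supremum of $F_\beta$ over all binary functions of $U_\pi$. For a budget $B$, set

$$\tau_\pi=V_\pi^\star/w,\qquad V_n=\max_{\pi:\,C_\pi\le B}V_\pi^\star,\qquad \Delta_\pi=V_n-V_\pi^\star.$$

The distribution may depend on $n$. The constants in the assumptions, and the generic constant $C$, do not.

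## 3 METHOD

The theorem concerns the following form of ReCal-Route, specified in Appendix A.1 of Anonymous (2026).

**Step 1: fitting scores.** Divide the indices, independently of the data, into a fixed number of folds $I_1,\dots,I_V$ with sizes proportional to $n$. Let $\widehat p_\pi^{(v)}$ be the score (1) fitted without fold $v$, and let $\widehat p_\pi^{(0)}$ be the score fitted on $I_0=\{1,\dots,n\}$. Write $d_{\pi,t}^{(v)}=\mathbf 1\{\widehat p_\pi^{(v)}>t\}$. The cross-fitted decision vector $d_{\pi,t}^{\rm cf}$ applies $d_{\pi,t}^{(v)}$ to the items of $I_v$, for $v=1,\dots,V$.

**Step 2: choosing the router.** Take $\delta_n\downarrow0$ with $\log(1/\delta_n)=o(n)$. With $c_{\max}$ an upper bound on the costs, put

$$b_n=c_{\max}\sqrt{\frac{K\log|\mathcal A|+\log(8/\delta_n)}{2n}}.$$

Maximize $\widehat F_\beta(d_{\pi,t}^{\rm cf})$ over $t\in\mathbb R$ and routers with $\widehat C_\pi\le B-b_n$. Call the chosen router $\widetilde\pi$. We allow an optimization error $\zeta_n=O_p(n^{-1/2})$ in this step.

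**Step 3: choosing the cutoff.** Let $\widehat t$ be any maximizer of $t\mapsto\widehat F_\beta(d_{\widetilde\pi,t}^{(0)})$. The output policy $\widetilde g$ routes by $\widetilde\pi$ and predicts $d_{\widetilde\pi,\widehat t}^{(0)}$.

## 4 THEORY

### 4.1 Regret bound

Let $\bar p_\pi$ be the score (1) at deterministic limiting coefficients $\theta^\star$. With $\|\cdot\|_\infty$ the essential supremum over a fresh item, the fitting error is

$$a_n=\max_{\pi\in\Pi}\ \max_{0\le v\le V}\|\widehat p_\pi^{(v)}-\bar p_\pi\|_\infty.$$

The four assumptions below are those of Anonymous (2026).

**Assumption 1.** *The training items are i.i.d., $PY\ge\rho_0>0$, and all costs lie in $[0,c_{\max}]$.*

**Assumption 2.** *Each $\pi\in\Pi$ has a cutoff $\bar\tau_\pi$ with $\mathbf 1\{\bar p_\pi>\bar\tau_\pi\}=\mathbf 1\{p_\pi>\tau_\pi\}$ almost surely.*

**Assumption 3.** *Put $S_\pi=|p_\pi-\tau_\pi|$ and $\bar S_\pi=|\bar p_\pi-\bar\tau_\pi|$. There are $L,r_0,\alpha,\nu>0$ and $p>1$ such that, whenever $\pi\in\Pi$, $0<r\le r_0$ and $s\ge1$,*

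$$\mathbb P(S_\pi\le r)\le Lr^\alpha,\qquad \mathbb P(\bar S_\pi\le r)\le Lr^{\alpha/\nu},\qquad \mathbb P(\bar S_\pi\le r,\ S_\pi>sr^{1/\nu})\le Lr^{\alpha/\nu}s^{-p}.$$

**Assumption 4.** *There are a fixed nonempty $\Pi_0\subset\Pi$ and constants $\kappa,\gamma,c,c_\Delta,C_\Delta>0$ with the following properties. If $\pi\in\Pi_0$, then $C_\pi\le B-\kappa$ and $\Delta_\pi\in\{0\}\cup[c_\Delta n^{-\gamma},C_\Delta n^{-\gamma}]$. If $\pi\notin\Pi_0$ and $C_\pi\le B$, then $\Delta_\pi\ge c$.*

**Theorem 1** (Theorem 2 of Anonymous, 2026)**.** *Let Assumptions 1–4 hold and let $a_n=o_p(1)$. With probability tending to one, Step 2 is feasible, $\widetilde\pi\in\Pi_0$, and $C_{\widetilde\pi}\le B$. Moreover,*

$$V_n-F_\beta(\widetilde g)=\begin{cases}O_p\big(n^{-(1+\alpha)/(2+\alpha)}+a_n^{(1+\alpha)/\nu}\big),&0<\gamma<1/2,\\[2pt] O_p\big(n^{-(1+\alpha)/(2+\alpha)}+a_n^{(1+\alpha)/\nu}+n^{-\gamma}\big),&\gamma\ge1/2.\end{cases}$$

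Appendix A.3 derives the theorem from the next lemma.

### 4.2 Comparing empirical and population losses

**Lemma 1.** *Let $(U_i,\xi_i)_{i\le m}$ be i.i.d. copies of $(U,\xi)$, where $|\xi|\le1$. Suppose $S=\mathbb E[\xi\mid U]$ is nonnegative and $\mathbb P(S\le r)\le Lr^\alpha$ for all $r>0$, where $\alpha>0$. Let $\mathcal F$ be a class of binary functions of $U$ that contains $0$ and has VC dimension at most $k$. Then there is a random variable $R\ge0$ such that, for all $f\in\mathcal F$,*

$$P(\xi f)\le2\,\mathbb P_m(\xi f)+R,\qquad \mathbb P_m(\xi f)\le2P(\xi f)+R,$$

*and $\mathbb ER\le Cm^{-(1+\alpha)/(2+\alpha)}$, with $C$ depending only on $k,L,\alpha$.*

In the application, $f$ indicates where a rule disagrees with the optimal rule. We divide the vector $(f(U_i))_{i\le m}$ by roughly the square root of its loss. All rules, good or bad, then lie in one ellipsoid, so loss levels need not be separated. The ellipsoid is thin in the coordinates where $S$ is large, and a cover can ignore those coordinates. The margin condition counts the rest, so margin bands are unnecessary as well. Appendix A.2 gives the proof.

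### 4.3 Relation to earlier arguments

Table 1 lists what has been removed from the original proof.

*Table 1: The two proofs of Theorem 1.*

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Avoid the logarithm | Dyadic margin bands, with a local maximal inequality on each | One covering bound, (4) |
| Treat all loss levels | Dyadic peeling, with three regimes | Completing a square, (3) |
| Rank the routers | A separate uniform convergence lemma | Lemma 1 again |
| Absorb the random level | A disagreement bound and Young's inequality | $h\le S+h\mathbf 1\{S\le h\}$ |

Several ingredients are borrowed. The symmetrization is that of Zhivotovskiy and Hanneke (2018), who build on Liang et al. (2015). Normalizing a process by its loss is classical, and is usually followed by peeling (Giné and Koltchinskii, 2006; Massart and Nédélec, 2006). Splitting at a margin level appears in Tsybakov (2004), and dropping short axes is the usual way to cover an ellipsoid. The population identity in (5) appears in Chzhen (2020). The estimate (6), the linearized comparison of cutoffs, and the budget and gap arguments follow Anonymous (2026) and are reproved here.

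The rate in Lemma 1 is not new; our contribution is the short derivation. We have not examined the proof in the revision of Hanneke et al. (2026) and claim no priority over it. A bound for 0–1 risk minimizers does not directly give Theorem 1, because the criterion here is a ratio and the optimal rule need not be a threshold of the fitted score.

## 5 CONCLUSION AND LIMITATIONS

The fast rate for ReCal-Route follows from one entropy integral and elementary comparisons. Like the original theorem, ours assumes a fixed partition and a sufficiently accurate router search. Vu et al. (2026) state a variant for learned partitions with an additional logarithmic factor, which we do not treat. We also do not revisit the minimax lower bound, a separate theorem of Anonymous (2026).

## AI USE STATEMENT

An AI system produced this paper, including its proofs. They have not been formally verified.

## A SUPPLEMENTARY DETAILS AND PROOFS

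### A.1 Two textbook facts

We use two facts from empirical process theory. Neither involves margins or localization, and both have absolute constants. For $T\subset\mathbb R^m$, let $N(T,u)$ be the least number of closed Euclidean balls of radius $u$ that cover $T$.

**VC covering bound** (Vershynin, 2018, Theorem 8.3.18). For any probability measure $Q$ and any $0<\epsilon<1$, a class of binary functions of VC dimension at most $k$ has an $\epsilon$-net in $L_2(Q)$ of size at most $(2/\epsilon)^{Ck}$.

**Dudley's bound** (van der Vaart and Wellner, 1996, Corollary 2.2.5, with sub-Gaussian increments from Hoeffding's inequality). Let $T\subset\mathbb R^m$ be finite and contain $0$. If $\eta_1,\dots,\eta_m$ are independent and centered, with $|\eta_i|\le5$, then

$$\Big(\mathbb E\max_{t\in T}\langle\eta,t\rangle^2\Big)^{1/2}\le C\int_0^\infty\sqrt{\log N(T,u)}\,du.$$

Suprema over $\mathcal F$ in Lemma 1 are taken to be measurable. Our classes are jointly measurable in the observation and a Euclidean parameter, so this holds on the completed probability space.

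### A.2 Proof of Lemma 1

Put $h=m^{-1/(2+\alpha)}$, $S_i=S(U_i)$ and $f_i=f(U_i)$. Take

$$R=\sup_{f}(P-2\mathbb P_m)(\xi f)+\sup_f(\mathbb P_m-2P)(\xi f).$$

Both suprema are nonnegative because $0\in\mathcal F$, so the two stated inequalities hold. It remains to show that $\mathbb ER\le C/(mh)$.

**Symmetrization.** Let $\mathbb P_m'$ average over an independent copy of the sample. By Jensen's inequality, each supremum has mean at most $\mathbb E\sup_f(\mathbb P_m-2\mathbb P_m')(\xi f)$. Draw independent uniform signs $\sigma_i$, and exchange observation $i$ with its copy when $\sigma_i=-1$. This preserves the joint law and turns the $i$th summand into

$$\tfrac12(3\sigma_i-1)\xi_if_i+\tfrac12(-3\sigma_i-1)\xi_i'f_i'.$$

The two halves have the same distribution. Taking their suprema separately gives

$$\mathbb ER\le\frac2m\,\mathbb E\sup_f\sum_i(\eta_i-S_i)f_i,\qquad \eta_i=(3\sigma_i-1)\xi_i+S_i.\tag{2}$$

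Given $U_1,\dots,U_m$, the $\eta_i$ are independent, centered, and bounded by $5$ in absolute value.

**Normalization.** For $f\in\mathcal F$, put $y=(1+h\sum_iS_if_i)^{1/2}$ and $t=(h/y)(f_1,\dots,f_m)$. Then

$$h\sum_i(\eta_i-S_i)f_i=y\langle\eta,t\rangle-y^2+1\le1+\tfrac14\langle\eta,t\rangle^2.\tag{3}$$

The set $T$ of these vectors $t$ is finite, contains $0$, and depends only on the $U_i$. By (2) and (3), it suffices to prove that $\mathbb E\max_{t\in T}\langle\eta,t\rangle^2\le C$.

**Covering.** Every $t\in T$ satisfies $\sum_iS_it_i^2=h(y^2-1)/y^2\le h$. For $u>0$, let

$$J=\{i:S_i\le h/u^2\},\qquad x_u=h^2|J|/u^2.$$

Then $\sum_{i\notin J}t_i^2\le u^2$, so setting the coordinates outside $J$ to zero moves $t$ by at most $u$. On $J$ we have $t_i=\lambda f_i$ with $\lambda=h/y\in[0,h]$.

If $x_u\le1$, this remaining part has norm at most $u$, and $N(T,3u)=1$. Otherwise put $\epsilon=x_u^{-1/2}$. Round $\lambda$ down to a multiple of $h\epsilon$, and replace $f$ by its nearest point in an $\epsilon$-net for the empirical measure of $(U_i)_{i\in J}$. Each operation moves the vector by at most $h\epsilon\sqrt{|J|}=u$, and there are at most $(2/\epsilon)^{Ck+1}$ outcomes. Since $2/\epsilon=2\sqrt{x_u}\le1+x_u$, both cases give

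$$\log N(T,3u)\le(Ck+1)\log(1+x_u).\tag{4}$$

**The entropy integral.** The margin condition and $mh^{2+\alpha}=1$ give $\mathbb Ex_u\le Lu^{-2-2\alpha}$. Apply Dudley's bound conditionally on the $U_i$. Then average over the $U_i$, using Minkowski's integral inequality and the concavity of the logarithm:

$$\Big(\mathbb E\max_{t\in T}\langle\eta,t\rangle^2\Big)^{1/2}\le C\int_0^\infty\sqrt{\mathbb E\log(1+x_u)}\,du\le C\int_0^\infty\sqrt{\log(1+Lu^{-2-2\alpha})}\,du.$$

The last integral does not depend on $m$. It is finite because its integrand is $O(\sqrt{\log(1/u)})$ near zero and at most $\sqrt L\,u^{-1-\alpha}$ everywhere. $\square$

### A.3 Proof of Theorem 1

Put $h=n^{-1/(2+\alpha)}$, $q_n=h^{1+\alpha}$ and $A_n=a_n^{(1+\alpha)/\nu}$. Enlarge $L$ so that the first inequality of Assumption 3 holds for all $r>0$. We omit the router index when it is clear. We work on the event $\mathbb P_nY\ge\rho_0/2$, whose probability tends to one. On this event, $H$ and $\widehat H$ always lie in $[\beta^2\rho_0/2,\,w]$.

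**Linearizing the metric.** Let $d^\star=\mathbf 1\{\bar p>\bar\tau\}$, which equals $\mathbf 1\{p_\pi>\tau\}$ almost surely. For every rule $d$,

$$H(d)\{F_\beta(d)-V^\star\}/w=P[(Y-\tau)d-\tau\beta^2Y].$$

The left side has supremum zero, and $d^\star$ maximizes the right side. Hence $W=\mathbb P_n[(Y-\tau)d^\star-\tau\beta^2Y]$ is an average of bounded, centered i.i.d. variables, and $W=O_p(n^{-1/2})$.

Put $\xi=(Y-\tau)(2d^\star-1)$. Then $|\xi|\le1$, $\mathbb E[\xi\mid U]=S$, and $\xi|d-d^\star|=(Y-\tau)(d^\star-d)$. Define

$$\mathcal L(d)=P[\xi|d-d^\star|]=P[S|d-d^\star|],\qquad\widehat{\mathcal L}(d)=\mathbb P_n[\xi|d-d^\star|].$$

The linearization and its sample analogue become

$$V^\star-F_\beta(d)=\frac{w\mathcal L(d)}{H(d)},\qquad V^\star-\widehat F_\beta(d)=\frac{w\{\widehat{\mathcal L}(d)-W\}}{\widehat H(d)}.\tag{5}$$

The second identity holds for every decision vector, including cross-fitted ones.

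**Loss at the aligned cutoff.** For $0<r\le r_0$, Assumption 3 gives

$$P[S\mathbf 1\{\bar S\le r\}]=r^{1/\nu}\int_0^\infty\mathbb P(\bar S\le r,\ S>sr^{1/\nu})\,ds\le\frac{Lp}{p-1}\,r^{(1+\alpha)/\nu}.$$

The bound extends to $r=0$ by monotonicity. With a larger constant it extends to $r>r_0$, because $S\le1$. Up to a null set, $d_{\bar\tau}^{(v)}$ differs from $d^\star$ only where $\bar S\le a_n$. Thus

$$\mathcal L(d_{\bar\tau}^{(v)})\le CA_n,\qquad 0\le v\le V.\tag{6}$$

**Applying Lemma 1.** Let $\mathcal D_\pi$ be the deterministic class of rules obtained by thresholding (1), over all coefficients and cutoffs. It contains $d^\star$ and every $d_t^{(v)}$. Since $\psi$ is nondecreasing, on each cell such a rule is constant or indicates an open or closed halfspace in the features. A shattered set therefore has at most $D+1$ points per cell. So $\{|d-d^\star|:d\in\mathcal D_\pi\}$ contains $0$ and has VC dimension at most $K(D+1)$.

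Write $\widehat{\mathcal L}_v(d)$ for the average of $\xi|d-d^\star|$ over $I_v$, so that $\widehat{\mathcal L}_0=\widehat{\mathcal L}$. There is a nonnegative $R_n=O_p(q_n)$ such that, for all $\pi\in\Pi$, $0\le v\le V$ and $d\in\mathcal D_\pi$,

$$\mathcal L(d)\le2\widehat{\mathcal L}_v(d)+R_n,\qquad\widehat{\mathcal L}_v(d)\le2\mathcal L(d)+R_n,\qquad h\,\mathbb P_n|d-d^\star|\le2\mathcal L(d)+R_n.\tag{7}$$

The first two inequalities are Lemma 1 on $I_v$. For the third, use

$$h|d-d^\star|\le S|d-d^\star|+h\mathbf 1\{S\le h\}.$$

Lemma 1, with $S$ in place of $\xi$, bounds the sample average of the first term. The second term does not depend on $d$ and has mean at most $Lq_n$. Take $R_n$ to be the sum of these finitely many remainders. Because (7) is uniform, it applies to fitted rules and to the selected router.

**Estimating router values.** Let $M_\pi^{\rm cf}=\max_t\widehat F_\beta(d_{\pi,t}^{\rm cf})$ and $M_\pi^0=\max_t\widehat F_\beta(d_{\pi,t}^{(0)})$. In either family, $\widehat{\mathcal L}$ is a convex combination of the numbers $\widehat{\mathcal L}_v(d_t^{(v)})$. By (6) and (7), it is at least $-R_n$ for every $t$, and at most $CA_n+R_n$ for $t=\bar\tau$. Hence (5) gives, for every $\pi$,

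$$\max\{|M_\pi^{\rm cf}-V_\pi^\star|,\ |M_\pi^0-V_\pi^\star|\}\le CA_n+\varepsilon_n,\tag{8}$$

where $\varepsilon_n=C(R_n+\max_\pi|W_\pi|)=O_p(n^{-1/2})$.

**The selected router.** By Hoeffding's inequality and a union bound, $\max_\pi|\widehat C_\pi-C_\pi|\le b_n$ with probability at least $1-\delta_n$. Work on this event, with $n$ so large that $2b_n\le\kappa$. A budget-feasible router attaining $V_n$ belongs to $\Pi_0$, so it is feasible in Step 2. Also $C_{\widetilde\pi}\le\widehat C_{\widetilde\pi}+b_n\le B$. Comparing these two routers through (8) yields

$$0\le\Delta_{\widetilde\pi}\le CA_n+2\varepsilon_n+\zeta_n=o_p(1).$$

Assumption 4 then forces $\widetilde\pi\in\Pi_0$ with probability tending to one, and so $\Delta_{\widetilde\pi}\le C_\Delta n^{-\gamma}$.

If $\gamma<1/2$, then $2\varepsilon_n+\zeta_n\le c_\Delta n^{-\gamma}/2$ with probability tending to one. This is at most half of any nonzero gap in $\Pi_0$, so $\Delta_{\widetilde\pi}\le2CA_n$. For every $\gamma$, we therefore have, with probability tending to one,

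$$\Delta_{\widetilde\pi}\le CA_n+C_\Delta n^{-\gamma}\mathbf 1\{\gamma\ge1/2\}.\tag{9}$$

**The selected cutoff.** For the router $\widetilde\pi$, put $\widehat d=d_{\widehat t}^{(0)}$, $d_0=d_{\bar\tau}^{(0)}$ and $\phi=(V^\star-M^0)/w$. By (5) and the maximality of $\widehat t$,

$$\widehat{\mathcal L}(\widehat d)-W=\phi\widehat H(\widehat d),\qquad\widehat{\mathcal L}(d_0)-W\ge\phi\widehat H(d_0).$$

Since $n^{-1/2}=o(h)$, (8) gives $|\phi|\le CA_n+h/8$ with probability tending to one. Subtract the two relations, which cancels $W$, and use the third inequality in (7):

$$\begin{aligned}\widehat{\mathcal L}(\widehat d)-\widehat{\mathcal L}(d_0)&\le\phi\,\mathbb P_n(\widehat d-d_0)\\&\le CA_n+\tfrac h8\big\{\mathbb P_n|\widehat d-d^\star|+\mathbb P_n|d_0-d^\star|\big\}\\&\le CA_n+\tfrac14\big\{\mathcal L(\widehat d)+\mathcal L(d_0)+R_n\big\}.\end{aligned}$$

By (6) and (7), both $\mathcal L(d_0)$ and $\widehat{\mathcal L}(d_0)$ are at most $C(A_n+R_n)$. Consequently

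$$\mathcal L(\widehat d)\le2\widehat{\mathcal L}(\widehat d)+R_n\le\tfrac12\mathcal L(\widehat d)+C(A_n+R_n),$$

and so $\mathcal L(\widehat d)\le C(A_n+R_n)$. Together with (5) and (9), this shows that, with probability tending to one,

$$0\le V_n-F_\beta(\widetilde g)=\Delta_{\widetilde\pi}+\frac{w\mathcal L(\widehat d)}{H(\widehat d)}\le C\big\{R_n+a_n^{(1+\alpha)/\nu}\big\}+C_\Delta n^{-\gamma}\mathbf 1\{\gamma\ge1/2\}.$$

Since $R_n=O_p(n^{-(1+\alpha)/(2+\alpha)})$, the theorem follows. $\square$
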